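# Approximation by Deep Networks of Critical Width: Crossings, Undecidability, and Level-Set Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks with $d$ inputs and one output are universal approximators at width $d+1$, but not at width $d$. Which functions remain approximable at this critical width has been open. Existing results give necessary conditions, such as the absence of closed level sets, or restate the question in terms of diffeomorphisms. For leaky ReLU networks, we solve the problem in the plane: a continuous function is approximable if and only if it obeys the maximum principle and has no obstructing pair of crossing paths. This can be tested in polynomial time. We then prove that no effective criterion exists for $d\ge 6$, where it is undecidable whether the best error is zero or that of a constant predictor. Finally, we give a sufficient condition in every dimension. A function on the unit ball without critical points is approximable at width $d$, even by ReLU networks, if its level sets have principal curvatures at most one in absolute value. This bound is optimal up to an absolute constant.

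## 1 Introduction

The theory of narrow networks asks what depth can achieve when the number of neurons per layer is fixed. Typical questions are: *Can a given function be approximated by a network that never widens its input? Does an invertible model with a linear read-out need extra dimensions for a given task?* Such questions arise for feedforward networks [8, 10], classifiers [3, 18, 21], and residual networks [12].

For scalar functions on $\mathbb R^d$, ReLU networks of width $d+1$ approximate everything [8]. Networks of width below $d$ are constant along a direction. Hence, width $d$ is the critical case.

Work on this case follows two lines. (1) The first derives *obstructions*: level sets cannot close up, and extrema must be attained on the boundary [2, 3, 8, 10]. It does not say what happens when these obstructions are absent. (2) The second shows that leaky ReLU networks of width $d$ approximate diffeomorphisms [6, 9, 13]. It does not say how to recognize, from the target, whether a suitable diffeomorphism exists.

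In this paper, we ask for a criterion that refers only to the target function. Our **main contributions** are:

1. We characterize the functions on a planar convex domain that leaky ReLU networks of width two approximate (Theorem 1).
2. We prove that approximability at width $d$ is undecidable for $d\ge6$, and that the best error is uncomputable for $d\ge4$ (Theorem 2).
3. We prove that a dimension-free bound on the curvature of the level sets guarantees approximability at width $d$, including for ReLU (Theorem 3).

## 2 Related Work

**(1) Obstructions at width $d$.** Hanin and Sellke [8] and Johnson [10] showed that closed level sets prevent approximation. Related results concern decision regions [3, 18], and maximum principles and the separation of special pairs of compact sets [2]. Recent work treats narrow residual networks [12] and linked data [21].

**(2) Minimum width.** Many works determine the width needed for *all* targets [8, 9, 13, 20]. We use their link to diffeomorphisms, but study individual targets.

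**(3) Topology and graph drawing.** The discrete analogue of our planar problem is strip planarity. For plane graphs, it is decidable in polynomial time [1], and Fulek [7] characterized it through trapped vertices and interleaving "caps" and "cups". Our Lemma 2 is a mod 2 version of his characterization, for which we give a short proof. Theorem 2(b) rests on S. P. Novikov's theorem, as does the undecidability of embeddability [14]. A uniform bound on the principal curvatures of level sets has been used as a sensitivity model in causal inference [15].

**Research gap.** To our knowledge, no intrinsic characterization at width $d$ was known on a full-dimensional domain for any $d\ge2$, nor was it known whether an effective one exists.

## 3 Approximability at the Critical Width

### 3.1 Preliminaries

**Notation.** Throughout, $d\ge2$, and $K\subset\mathbb R^d$ is compact and convex with nonempty interior. We write $B_r$ and $S_r$ for the closed ball and the sphere of radius $r$ about the origin. PL means piecewise linear. A *rational PL function* is given by a triangulation with rational vertices and rational values at those vertices.

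**Networks.** A network of width $d$ is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$ of arbitrary depth. Here $A_0,\dots,A_{L-1}:\mathbb R^d\to\mathbb R^d$ and $A_L:\mathbb R^d\to\mathbb R$ are affine. The activation $\sigma$ is continuous, nondecreasing, and applied coordinatewise. ReLU is $\max(t,0)$, and leaky ReLU is $\max(t,at)$ for a fixed $a\in(0,1)$.

**Definition 1.** For $f\in C(K)$, let $\operatorname{err}_\sigma(f)$ be its uniform distance to the networks of width $d$. A *height function* is the first coordinate of a diffeomorphism of $\mathbb R^d$. Let $\operatorname{err}(f)$ be the uniform distance from $f$ to the height functions.

The following reduction is known [6, 10].

**Lemma 1.** *For every $\sigma$, we have $\operatorname{err}_\sigma(f)\ge\operatorname{err}(f)$. Equality holds for leaky ReLU.*

### 3.2 Failure of the Level-Set Criterion

Even a function without critical points can be far from all networks of width $d$.

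**Example 1.** On $B_1$, with $y\in\mathbb R^{d-1}$ and $z\in\mathbb R$, let
$$f(y,z)=e^{-50z}|y|^2+y_1/100+z-2z^2 .$$
This function has no critical points, so every component of every level set reaches the boundary. Nevertheless, $\operatorname{err}(f)\ge0.43$ in every dimension. Details are in Appendix B.

The obstruction is global. The $z$-axis crosses the disc $\{z=0\}$. The ends of the axis are lower than the whole disc, and the rim of the disc is higher than the whole axis.

### 3.3 Exact Characterization in the Plane

**Definition 2.** Two planar paths *cross* if neither contains an endpoint of the other and their mod 2 intersection number is one. That is, they meet an odd number of times after a small generic perturbation. We write $\partial\alpha$ for the endpoints of $\alpha$.

**Theorem 1 (Planar characterization).** *Let $d=2$ and $f\in C(K)$. Then $\operatorname{err}(f)=0$ if and only if both of the following hold.*

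- **(M)** *For every nonempty open set $U\subset K$, the maximum and minimum of $f$ on $\overline U$ are attained on $\partial U$.*
- **(C)** *No two crossing paths $\alpha,\beta$ in $K$ satisfy*
$$\max_{\partial\alpha}f<\min_{\beta}f\qquad\text{and}\qquad\max_{\alpha}f<\min_{\partial\beta}f. \tag{1}$$

**Corollary 1.** *For a rational PL function on the square, approximability by leaky ReLU networks of width two is decidable in polynomial time.*

### 3.4 Undecidability in Higher Dimensions

One might hope to extend Theorem 1 by adding further checkable obstructions. In high dimensions, this is impossible.

**Theorem 2 (No effective criterion).** *Fix $d$, and consider rational PL functions $f:[0,1]^d\to[-1,1]$.*

*(a) If $d\ge4$, no algorithm distinguishes $\operatorname{err}(f)\le\frac12$ from $\operatorname{err}(f)=1$.*

*(b) If $d\ge6$, no algorithm distinguishes $\operatorname{err}(f)=0$ from $\operatorname{err}(f)=1$.*

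The zero function always has error at most one. Thus, for $d\ge6$, one cannot decide whether leaky ReLU networks of width $d$ fit a target arbitrarily well or do no better than a constant.

## 4 Bounded Curvature of the Level Sets

We now seek a local condition that guarantees approximability in all dimensions. For ReLU, topology alone cannot supply one.

**Example 2.** Let $f$ be a planar height function. Suppose that one of its level curves contains an arc in the interior of $K$ whose endpoints both lie in the interior of the convex hull of the arc. Then $\operatorname{err}_{\rm ReLU}(f)>0=\operatorname{err}(f)$. In particular, ReLU is strictly weaker than leaky ReLU at the critical width. Details are in Appendix B.

We therefore restrict how much the level sets can bend.

**Assumption $\kappa$.** The function $f$ is $C^2$ near $B_1$ and has no critical points in $B_1$. Its level sets have principal curvatures at most $\kappa$ in absolute value:
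$$|v^\top\nabla^2f(x)\,v|\le\kappa\,|\nabla f(x)|\,|v|^2\qquad\text{for all }x\in B_1,\ v\perp\nabla f(x).$$

**Theorem 3 (Approximability under bounded curvature).**

*(a) In every dimension, Assumption $\kappa$ with $\kappa\le1$ implies $\operatorname{err}_{\rm ReLU}(f)=\operatorname{err}(f)=0$ on $B_1$.*

*(b) There is an absolute constant $\kappa_0$ such that, in every dimension, some $f$ satisfies Assumption $\kappa_0$ and has $\operatorname{err}_\sigma(f)\ge0.43$ for every $\sigma$.*

**Interpretation.** A ReLU layer can slice a cap off the ball and slide it onto the cutting plane. Sliding along level sets shrinks the ball while preserving the values of $f$. The curvature bound ensures that this is possible except at two points of each sphere. At these points, we store the values that would otherwise be lost on two short segments, which later layers carry along.

## 5 Discussion

**Limitations.** We do not know whether approximability is decidable for $d\in\{3,4,5\}$. For ReLU, we obtain necessary conditions and a sufficient condition, but no exact characterization. We do not determine the best constant in Theorem 3, and we give no bounds on depth.

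**Conclusion.** For leaky ReLU networks of critical width, approximability has a simple exact description in the plane and no effective description from dimension six on. In every dimension, bounded curvature of the level sets makes the extra neuron unnecessary.

## References

[1] P. Angelini, G. Da Lozzo, G. Di Battista, F. Frati. Strip planarity testing for embedded planar graphs. *Algorithmica*, 2017.

[2] H.-P. Beise, S. Dias Da Cruz. Expressiveness of neural networks having width equal or below the input dimension. Preprint, 2020.

[3] H.-P. Beise, S. Dias Da Cruz, U. Schröder. On decision regions of narrow deep neural networks. *Neural Networks*, 2021.

[4] W. Boone. The word problem. *Ann. of Math.*, 1959.

[5] A. Dranishnikov, D. Repovš. Embedding up to homotopy type in Euclidean space. *Bull. Austral. Math. Soc.*, 1993.

[6] Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909.

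[7] R. Fulek. Toward the Hanani–Tutte theorem for clustered graphs. arXiv:1410.3022.

[8] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[9] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873.

[10] J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

[11] M. Kervaire. Smooth homology spheres and their fundamental groups. *Trans. AMS*, 1969.

[12] C. Kuehn, S.-V. Kuntz, T. Wöhrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591.

[13] L. Li, Y. Duan, G. Ji, Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. *ICML*, 2023.

[14] J. Matoušek, M. Tancer, U. Wagner. Hardness of embedding simplicial complexes in $\mathbb R^d$. *J. Eur. Math. Soc.*, 2011.

[15] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*, 2023.

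[16] J. Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. *Ann. of Math.*, 1960.

[17] A. Nabutovsky. Einstein structures: existence versus uniqueness. *Geom. Funct. Anal.*, 1995.

[18] Q. Nguyen, M. Mukkamala, M. Hein. Neural networks should be wide enough to learn disconnected decision regions. *ICML*, 2018.

[19] R. Palais. Extending diffeomorphisms. *Proc. AMS*, 1960.

[20] S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

[21] J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.

[22] C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[23] I. Volodin, V. Kuznetsov, A. Fomenko. The problem of discriminating algorithmically the standard three-dimensional sphere. *Russian Math. Surveys*, 1974.

## A Background Materials

We use the following published results.

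**(F1)** Leaky ReLU networks $\mathbb R^d\to\mathbb R^d$ of width $d$ approximate every diffeomorphism of $\mathbb R^d$ uniformly on compact sets [6, 9, 13].

**(F2)** ReLU networks of width two approximate every continuous function on a compact interval [8].

**(F3)** A smooth or PL embedding of $K$ into $\mathbb R^d$ is a uniform limit on $K$ of diffeomorphisms of $\mathbb R^d$. Smooth embeddings extend by [19]. PL embeddings can first be smoothed on the contractible set $\operatorname{int}K$ by [16].

**(F4)** Some finitely presented group has an undecidable word problem [4]. Every finite 2-complex is homotopy equivalent to a polyhedron in $\mathbb R^4$ (Stallings; see [5]).

**(F5)** For $n\ge5$, there is a computable sequence of closed PL homology $n$-spheres for which simple connectivity is undecidable (S. P. Novikov; see [17, 23]). Each bounds a compact contractible PL manifold [11].

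We also use standard PL topology [22]: uniqueness of regular neighborhoods, the disc theorem, the h-cobordism theorem, and the Poincaré theorem in dimensions at least five. Further, the closed complement of a PL $d$-ball in $S^d$ is a ball, and homotopic embedded circles in a manifold of dimension at least four are ambient isotopic.

**Cuts.** For vectors $n,v$ with $n\cdot v>0$ and $b\in\mathbb R$, a *cut* is the map
$$x\mapsto x-\frac{(n\cdot x-b)_+}{n\cdot v}\,v .$$
It fixes the half-space $\{n\cdot x\le b\}$ and projects all other points along $v$ onto its boundary.

On a compact set, a cut is one ReLU layer of width $d$ between affine maps. To see this, use as coordinates $b-n\cdot x$ and $d-1$ independent linear forms vanishing on $v$, shifted to be positive. Conversely, coordinatewise ReLU is a composition of $d$ cuts, and affine conjugates of cuts are cuts. So a ReLU network with invertible hidden weights is a composition of cuts followed by an affine function.

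## B Examples

**Example 1 (continued).** If $\nabla_yf=0$, then $e^{-50z}|y|=1/200$. Since $|y|\le1$, this gives $z\le(\log200)/50<0.11$. Hence $\partial_zf=1-4z-|y|/4>0$, so there are no critical points.

On the axis, $f\le1/8$, and $f\le-1$ at its ends. On the disc, $f\ge-0.01$, and $f\ge0.99$ on its rim. Thus $f(y,0)-f(0,z)>0.86$ on the boundary of the cylinder $\{|y|\le1,\ |z|\le1\}$.

Suppose that a diffeomorphism $\Phi$ has first coordinate within $0.43$ of $f$. Then $\Psi(y,z)=\Phi(y,0)-\Phi(0,z)$ has positive first coordinate on the boundary of the cylinder, so its degree is zero. But its only zero is the origin, where its Jacobian is invertible. This is a contradiction.

**Example 2 (continued).** After reparametrization, $f(\Phi(s,t))=s$ for a diffeomorphism $\Phi$, and the arc is $\Phi(\{0\}\times[-1,1])$. Let $T=\Phi([-\eta,\eta]\times[-1,1])\subset K$. Suppose that a ReLU network $g$ satisfies $|g-f|<\eta$ on $T$. After a perturbation, $g=\ell\circ P_N\circ\cdots\circ P_1$, with $\ell$ affine and nonconstant, and cuts $P_k$ with data $(n_k,v_k,b_k)$.

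The set $Z=T\cap\{g=0\}$ meets every cross-section of $T$ and misses its two long sides. If $\eta$ is small, depending only on $f$, both ends of $T$ therefore lie in the interior of $\operatorname{conv}Z$. Since $Z$ is not collinear, $g\ne\ell$ somewhere on $Z$. So there is a first $k$ with $Z\not\subset\{n_k\cdot x<b_k\}$.

Let $x$ maximize $n_k\cdot x$ on $Z$. Then $x$ lies on the boundary of $\operatorname{conv}Z$, hence in the interior of $T$. For small $\tau>0$, the point $x+\tau v_k$ is fixed by the earlier cuts and has the same image under $P_k$ as $x$. It thus belongs to $Z$, contradicting maximality.

## C Proofs

**Proof of Lemma 1.** Perturb the hidden weights to be invertible and $A_L$ to be nonconstant. Approximate $\sigma$ on a large interval by an increasing diffeomorphism of $\mathbb R$. The result is a height function arbitrarily close to the network on $K$. For leaky ReLU, (F1) gives the reverse inequality. ∎

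The same approximation shows that a continuous nondecreasing function of a height function has $\operatorname{err}=0$.

### C.1 The Planar Characterization

Let $G$ be a 2-connected graph drawn on the sphere, with parallel edges allowed. Give its vertices integer labels $h$ that differ by at most one along edges. We write $G[h\le t]$ for an induced subgraph. Edge sets are added mod 2, and $\partial\alpha$ is the set of odd-degree vertices of $\alpha$.

- An *$(s,t)$-cap* is an edge set $\alpha\subset G[h\le t]$ with $h<s$ on $\partial\alpha$.
- An *$(s,t)$-cup* is an edge set $\beta\subset G[h\ge s]$ with $h>t$ on $\partial\beta$.

The boundary of each misses the other, so the bilinear mod 2 intersection number $\alpha\cdot\beta$ is defined. We call $G$ *untangled* if $\alpha\cdot\beta=0$ for all such pairs and all $s,t$.

**Lemma 2 (cf. [7]).** *If $G$ is untangled, there are disjoint, nested, smooth simple closed curves $\gamma_k$, for $\min h<k\le\max h$, with the following property. The curve $\gamma_k$ separates labels below $k$ from the other labels, and it meets only edges joining labels $k-1$ and $k$.*

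*Proof.* For a face $F$, delete consecutive repetitions from its cyclic sequence of labels, and let $m(F)$ count the local maxima. Call $F$ *simple* if $m(F)\le1$. We first make all faces simple and then construct the curves.

*Step 1 (two candidate chords).* Suppose $m(F)\ge2$. The boundary of $F$ splits into at least four alternately ascending and descending runs. Choose a run of least height, and orient the boundary so that it descends, from $j$ to $i<j$. The adjacent runs are at least as high. Hence there are vertices $u',w,u,w'$, in this order, with labels $i,j,i,j$ and with $h$ monotone between them.

Let $e=u'u$ and $e'=ww'$ be chords in $F$. Let $P=u'wu$ and $P'=wuw'$ be the corresponding boundary arcs. Either chord splits $F$ into a simple face and a face with $m(F)-1$ maxima.

*Step 2 (one chord keeps $G$ untangled).* Suppose that $G+e$ has an $(s,t)$-pair with $\alpha\cdot\beta=1$. The cycle $Z=e+P$ bounds a disc with no vertex inside, and its labels lie in $[i,j]$. So $Z$ has intersection number zero with every edge set whose boundary labels avoid $[i,j]$.

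If $e\in\beta$, then $s\le i$, and we may replace $\beta$ by $\beta+Z$. So assume $e\notin\beta$. Then $e\in\alpha$, since $G$ is untangled. If $t\ge j$, the pair $(\alpha+Z,\beta)$ shows that $G$ is tangled. If $s>i$, then $e$ is disjoint from $\beta$, and the pair $(\alpha+e,\beta)$ does the same. Therefore $s\le i$ and $t<j$. Thus $a=\alpha+e$ lies in $G[h<j]$, and $\partial a$ consists of $u,u'$ and vertices with labels below $i$.

If $G+e'$ is also tangled, symmetry gives $b\subset G[h>i]$, where $\partial b$ consists of $w,w'$ and vertices with labels above $j$. Now $(a,b)$ is an $(i+1,j-1)$-pair in $G$, so $a\cdot b=0$. Draw $e$ and $e'$ to cross once. Since $a$ misses $e'$ and $b$ misses $e$,
$$(a+e)\cdot(b+e')=1 .$$
Adding the cycles $e+P$ and $e'+P'$ does not change this number. Hence $(a+P,\,b+P')$ is an $(i,j)$-pair in $G$ with intersection number one, a contradiction.

By repeatedly adding chords, we may thus assume that all faces are simple.

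*Step 3 (connectivity).* Suppose that $G[h<s]$ has distinct components $X$ and $Y$. In a simple face, the vertices with labels below $s$ are connected along the boundary. So a face meeting $X$ has all such vertices in $X$.

Let $\beta$ be the sum of the boundaries of the faces meeting $X$. Every edge touching $X$ cancels in this sum. Hence $\beta\subset G[h\ge s]$ and $\partial\beta=\emptyset$. All faces at $X$ occur in the sum and none at $Y$ do, so a path $\alpha$ from $X$ to $Y$ has $\alpha\cdot\beta=1$. This is an $(s,\max h)$-pair, a contradiction. Thus $G[h<s]$ is connected, and so is $G[h\ge s]$ by symmetry.

*Step 4 (curves).* The edges joining labels $k-1$ and $k$ now form a minimal edge cut. Its planar dual is a simple closed curve $\gamma_k$. A simple face contains zero or two edges of each such cut, and the pairs for different $k$ do not interlace. So the curves can be drawn smooth and disjoint. The edges that they cross show that $\gamma_{k+1}$ lies on the high side of $\gamma_k$, and $\gamma_k$ on the low side of $\gamma_{k+1}$. Hence they are nested. ∎

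**Proof of Theorem 1.** *Necessity.* Height functions have no critical points, so they satisfy (M), which passes to uniform limits.

If $f$ satisfies (1), then so does a sufficiently close height function $\Phi_1$. Translate $\Phi\circ\beta$ in the direction of increasing first coordinate until it is disjoint from $\Phi\circ\alpha$. By (1), no endpoint meets the other path during the translation. So the intersection number is zero, which proves (C).

*Sufficiency.* By a slight contraction of the domain, we may assume that $K$ is a polygon. Fix $\delta>0$.

*Step 1 (discretization).* Triangulate $K$ so that $f$ oscillates by less than $\delta$ on each triangle, and put $h=\lfloor f/\delta\rfloor$. On an edge, $h$ takes at most two consecutive values. If one of them is absent from the endpoints, subdivide the edge at a point where it occurs. In the resulting graph $G$, every label occurring on an edge occurs at one of its endpoints.

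We claim that $G$ is untangled. Decompose a cap and a cup into cycles and paths between their boundary vertices. Two cycles have intersection number zero. Two paths with intersection number one violate (C). If a cycle and a path have intersection number one, an endpoint of the path lies inside the cycle, which violates (M).

*Step 2 (straightening).* If $h$ is constant on $G$, then $f$ is within $2\delta$ of a constant. Otherwise, apply Lemma 2. The curves divide the sphere into annuli and two open discs. By (M), the extreme labels occur on $\partial K$, so each disc contains a point outside $K$.

Remove these two points. The remainder is diffeomorphic to $\mathbb R\times S^1$, with $\gamma_k$ sent to $\{k\delta\}\times S^1$. We choose the first coordinate $g$ so that $g(K)\subset(\delta\min h,\ \delta\max h+\delta)$. On a convex neighborhood of $K$, this map lifts to an embedding into $\mathbb R\times\mathbb R$. So $\operatorname{err}(g)=0$ by (F3).

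By construction, $|g-f|\le2\delta$ on $G$. Since $g$ has no critical points, its extrema on each triangle lie on the boundary of that triangle. Hence $|g-f|\le3\delta$ on $K$. ∎

**Proof of Corollary 1.** Label the vertices of the given triangulation by $f$. Condition (M) holds exactly when every vertex $v$ is connected to the boundary both in $G[f\ge f(v)]$ and in $G[f\le f(v)]$.

Given (M), condition (C) is equivalent to this graph being untangled, with real thresholds $s,t$. One direction is the decomposition used above. For the other, let $\alpha,\beta$ cross and satisfy (1). Extend each end of $\alpha$ to the lowest vertex of its simplex, and push $\alpha$ into the edges within $\{f\le\max_\alpha f\}$. Treat $\beta$ symmetrically. No endpoint meets the other path during these moves, so the resulting edge paths still cross.

There are quadratically many relevant pairs $(s,t)$. For each, the caps and the cups form vector spaces over $\mathbb F_2$, and it suffices to test intersection numbers on bases. ∎

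### C.2 Undecidability

**Proof of Theorem 2(a).** By (F4), there is a compact connected PL $d$-manifold $N\subset S^d$ whose fundamental group $\Gamma$ has an undecidable word problem. Place the point at infinity in $\operatorname{int}N$, and put $A=S^d\setminus\operatorname{int}N$. Then $\pi_1(\mathbb R^d\setminus A)=\Gamma$. Fix a regular neighborhood $A'$ of $A$ and polygonal loops outside $A'$ representing the generators. We take these data rational and scale them into the open cube.

Given a word $\omega$, concatenate and perturb the loops to obtain an embedded circle $C$ representing it. Triangulate the cube with $A,A',C$ as subcomplexes, and subdivide barycentrically twice. Let $f$ be $1$ at the vertices of $A$, $-1$ at those of $C$, and $0$ at all others. Then $f>0$ only in $A'$, and $f<0$ only in a regular neighborhood $C'$ of $C$ disjoint from $A'$.

Suppose that a height function $g$ has error below one. Then $\{g<0\}$ is contractible, contains $C$, and misses $A$. Hence $\omega=1$. So $\omega\ne1$ implies $\operatorname{err}(f)=1$.

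If $\omega=1$, an ambient isotopy supported outside $A'$ carries $C$ to a small, distant triangle, and $C'$ to a small neighborhood of it. By (F3), some height function is greater than $1$ on $A'$ and less than $-1$ on $C'$. Clipping it to $[-\frac12,\frac12]$ gives $\operatorname{err}(f)\le\frac12$. ∎

**Proof of Theorem 2(b).** *Step 1 (construction).* Let $n=d-1$, let $\Sigma$ be a homology sphere from (F5), and let $T$ be an $n$-simplex of $\Sigma$. For a compact PL manifold $W$ with boundary $\Sigma$, put
$$D=\bigl(W\cup(\Sigma\times[-3,3])\cup W\bigr)\setminus\operatorname{int}(T\times[-2,2]).$$
If $W$ is contractible, the union in parentheses is a PL sphere, and $D$ is a ball. So exhaustive search finds some $W$ together with a rational PL homeomorphism between $D$ and the cube. Any $W$ found is contractible, since it is a proper retract of that sphere.

Let $f$ be the interval coordinate clipped to $[-1,1]$, extended by $\pm1$ over the two copies of $W$. Write $\Sigma_0=\Sigma\setminus\operatorname{int}T$.

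*Step 2 (simply connected case).* Here $\Sigma$ is a sphere, and $\Sigma_0$ and $W$ are balls. So $D$ is $\Sigma_0\times[-2,2]$ with a ball attached along each end. It is PL homeomorphic to $[-3,3]\times[0,1]^n$, in such a way that $f$ is the clipped first coordinate. By (F3), $\operatorname{err}(f)=0$.

*Step 3 (remaining case).* Suppose that a height function $g$ has error below one. After adding a small constant, zero is a regular value of $g$ on every simplex. The hypersurface $H=\{g=0\}$ is a properly embedded copy of $\mathbb R^n$, and $H\cap D\subset\Sigma_0\times(-1,1)$.

Define $q:H\cup\{\infty\}\to\Sigma/T\cong\Sigma$ by projection on $H\cap D$, and by the base point elsewhere. It is continuous because $H\cap\partial D\subset\partial T\times(-1,1)$. Its degree is the signed number of crossings of $H$ by a generic arc $\{y\}\times[-1,1]$. This number is $\pm1$, since $g$ changes sign between the ends of the arc.

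A map of degree $\pm1$ is surjective on fundamental groups, and the domain of $q$ is $S^n$. So $\Sigma$ is simply connected. Hence $\pi_1(\Sigma)\ne1$ implies $\operatorname{err}(f)=1$. ∎

### C.3 Bounded Curvature

A *hair* at $q\in S_r$ is a segment $\{q+\tau u:0\le\tau\le\tau_0\}$ with $u\cdot q>0$. The next lemma transfers the values on a small cap to a hair.

**Lemma 3 (Pulling a hair).** *Let $q=rw$ with $|w|=1$, let $z(x)=w\cdot x$, and let $e\perp w$ be a unit vector. Let $0<\Delta\le r/(100d)$ and $r-\Delta\le r'\le r$. Put*
$$z_0=r-10d\Delta,\qquad q'=z_0w+\sqrt{r'^2-z_0^2}\;e,\qquad U=\{x:|x-q|<5\sqrt{dr\Delta}\}.$$
*Let $Y\subset B_{r+\Delta}$ be compact, with $z\ge r-3\Delta$ on $(Y\cap U)\setminus B_{r'}$. Then there are a composition of cuts $\rho$ and an arbitrarily short hair $J$ at $q'$ such that:*

1. *$\rho$ fixes $Y\setminus U$ and maps $Y\cap U$ into $(B_{r'}\cup J)\cap U$.*
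2. *Points of $Y$ with $z\ge r-\Delta$ are mapped into $J\setminus B_{r'}$.*
3. *If $\varphi$ is continuous and equals $a$ on $(-\infty,r-\Delta]$, then $\varphi\circ z=\tilde\varphi\circ\rho$ on $Y\cap U$. Here $\tilde\varphi$ is continuous on $B_{r'}\cup J$, and it equals $a$ on $B_{r'}$ and on an initial piece of $J$.*

*Proof.* Choose orthonormal coordinates $y$ on $w^\perp$ in which $e=(1,\dots,1)/\sqrt{d-1}$. Put $c=\sqrt{8r\Delta}$ and $\lambda=3r/\Delta$. On $Y\cap\{z\ge r-3\Delta\}$, we have $|y|\le c$. Apply the $d-1$ cuts
$$y_i\mapsto\max\{y_i,\ c+\lambda(z-r+2\Delta)\},$$
followed by $z\mapsto\min(z,z_0)$. There are three cases.

- Points with $z\le r-3\Delta$ are affected only by the last cut, which does not increase their norm.
- Points with $r-3\Delta\le z\le r-2\Delta$ land in $\{z=z_0,\ |y|\le c\sqrt d\}$. This disc lies in $B_{r'}$, because $z_0^2+dc^2\le r^2-11dr\Delta$.
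- Points with $z\ge r-2\Delta$ land at $z_0w+\sqrt{d-1}\,\bigl(c+\lambda(z-r+2\Delta)\bigr)e$.

In the last case, the image depends injectively on $z$. It runs along a ray that leaves $B_{r'}$ at $q'$, before $z$ reaches $r-\Delta$.

It remains to shorten this ray. Let $n=w+q'/r'$, and choose a unit vector $u\perp n$ with $u\cdot q'>0$. Apply the cut with half-space $\{n\cdot x\le n\cdot q'\}$ and direction $e-\mu u$, where $\mu>0$ is small. It fixes $B_{r'}\cap\{z\le z_0\}$ and sends $q'+\tau e$ to $q'+\tau\mu u$ for $\tau\ge0$.

All these cuts fix $B_{r+\Delta}\cap\{z\le z_0-2\Delta\}$. The rest of $B_{r+\Delta}$ lies in $U$, since there $|x-q|^2\le(20d+7)r\Delta$. The three claims follow. ∎

With $r'=r$, we have $|q-q'|^2=20dr\Delta$, and $e$ is arbitrary. So the lemma can move the base of a hair to any nearby point of the sphere, through a region where the values on the ball are constant. Below, each hair is chosen short enough for the operations that follow it.

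**Proof of Theorem 3(a).** We shrink the ball by cuts while keeping track of the target values. By Lemma 1, it suffices to treat ReLU.

*Step 1 (two poles).* Replacing $f(x)$ by $f(\theta x)$ with $\theta<1$ close to one, we may assume $\kappa<1$. At a critical point $x$ of $f|_{S_r}$, we have $\nabla f(x)=\nu x$ with $\nu\ne0$. The Hessian of the restriction is $v^\top\nabla^2f\,v-\nu|v|^2$ on $x^\perp$. It is definite, because its first term is at most $\kappa r|\nu||v|^2$ in absolute value.

By the implicit function theorem and compactness, the number of critical points is constant for $r\in(0,1]$. It equals two for small $r$, since $(f(rx)-f(0))/r$ converges in $C^2$ to a nonzero linear function. These two *poles* $p_\pm(r)$ depend continuously on $r$. They are the unique maximizer and minimizer of $f$ on $B_r$. Put $M_\pm(r)=f(p_\pm(r))$.

*Step 2 (invariant).* Fix $\varepsilon>0$, and choose $r_0\in(0,1)$ with $|f-f(0)|\le\varepsilon/4$ on $B_{r_0}$. Put $t_k=f(0)+(k+\frac12)\varepsilon$. For $\eta<\varepsilon/4$ chosen below, let $\psi$ equal $f(0)+k\varepsilon$ on $[t_{k-1}+\eta,\,t_k-\eta]$. Let it be linear on the *ramps* $[t_k-\eta,\,t_k+\eta]$. Then $|\psi(t)-t|\le\varepsilon$.

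As $r$ decreases from $1$ to $r_0$, we maintain:

- a composition of cuts $\rho$ mapping $B_1$ into $B_r\cup J_+\cup J_-$, where $J_\pm$ are hairs at the poles;
- a continuous function $F$ on this set, equal to $\bar\psi\circ f$ on $B_r$, where $\bar\psi$ is $\psi$ with some of its highest and lowest ramps clipped off;
- the bound $|F(\rho(x))-\psi(f(x))|\le E$ if $\rho(x)\in B_r$, and $\le E+\varepsilon$ otherwise.

Initially, $\rho$ is the identity, the hairs have length zero, and $E=0$. Ramps that miss the range of $f$ are discarded.

*Step 3 (removing a ramp).* Choose $\Delta$ so small that, for all $r\in[r_0,1]$, the $10\sqrt{d\Delta}$-neighborhoods of the poles are disjoint and $f$ varies by less than $\varepsilon/2$ on each. We also require $\Delta\le r_0/(100d)$. By compactness and uniqueness of the maximizer, we can then choose $\eta$ so that, for all these $r$,
$$\{x\in B_r:f(x)\ge M_+(r)-3\eta\}\subset\{z>r-\Delta\},\qquad z=p_+(r)\cdot x/r .$$
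We require the symmetric property at $p_-(r)$.

Let $t>f(0)$ be the center of the highest remaining ramp. We remove it as soon as $M_+(r)\le t+2\eta$. At that moment, $F$ equals the value $a$ just below the ramp on the part of the neighborhood in $B_r\cap\{z\le r-\Delta\}$. On the cap $B_r\cap\{z\ge r-\Delta\}$, it takes values in $[a,a+\varepsilon]$.

Replace $F$ on this cap by the affine function of $z$ that rises from $a$ to $F(p_+)$. This changes $F$ by at most $\varepsilon$. Near the pole, $F$ is now a function of $z$ alone, including on the hair, along which $z$ increases strictly. Apply Lemma 3 with $r'=r$, and apply it again to return the base to the pole.

The old hair and all points whose values were changed end up outside $B_r$. Hence the invariant holds with the same $E$ and one ramp fewer. The lowest ramps are removed symmetrically.

*Step 4 (shrinking the ball).* Between removals, $r$ ranges over a compact interval on which the values at the poles stay at least $\eta$ away from the remaining ramps. So $F$ is constant on neighborhoods of the poles in $B_r$ of uniform size. Moreover, $\nabla f(x)$ is not parallel to $x$ at points of the corresponding shell whose values lie in a remaining ramp.

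There is therefore a continuous vector field $V$ near this shell with $V(x)\cdot x=|x|$, and with $V\cdot\nabla f=0$ near those points. Indeed, project $x$ onto $\nabla f^\perp$, normalize, and patch with the radial field.

We pass from $r$ to $r-\delta$, for small $\delta$. Choose finitely many unit vectors $n$ such that the half-spaces $\{n\cdot x\le r-2\delta\}$ have their intersection inside $B_{r-\delta}$. Apply the corresponding cuts in turn, with directions $V(rn)$. Skip those with $|rn-p_\pm(r)|\le3\sqrt{r\delta}$.

A point $x\in B_r$ violates the constraint for $n$ only if $|x-rn|<2\sqrt{r\delta}$. Hence sufficiently short hairs are untouched. While a point moves with velocity $-V(rn)$, its norm decreases at rate at least $\frac12$ and stays at least $r-2\delta$. Its total travel time is thus at most $4\delta$.

All constraints that the point can violate have normals within $O(\sqrt\delta)$ of one another, so each move decreases all of the corresponding linear forms. A satisfied constraint therefore stays satisfied. Along the motion, the derivative of the Lipschitz function $\bar\psi\circ f$ is $o(1)$ as $\delta\to0$, by the choice of $V$ and uniform continuity. So $E$ increases by $o(\delta)$, uniformly in $r$.

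A point of $B_r$ that ends outside $B_{r-\delta}$ violates a skipped constraint. It lies within $5\sqrt{r\delta}$ of a pole, and hence has $z\ge r-15\delta$ for that pole. Apply Lemma 3 at each pole, with $5\delta$ in place of $\Delta$ and with $r'=r-\delta$. Then move the bases to $p_\pm(r-\delta)$. These operations add no error, since $F$ is constant on the ball near the poles. Points on a hair remain on a hair.

There are finitely many intervals between removals, and each takes $O(1/\delta)$ steps. So we reach $r_0$ with $E\le\varepsilon$.

*Step 5 (read-out).* All ramps have now been removed. Thus $F$ is constant on $B_{r_0}$ and on an initial piece of each hair. Let $u_\pm$ be the directions of the hairs. Choose distinct unit vectors $e_\pm\perp p_\pm$ with $e_+\cdot p_-\le0$.

The cut along the tangent hyperplane at $p_+$, with direction $u_+-\mu e_+$, lays $J_+$ along $e_+$ and stretches it by the factor $\mu$. Do the same at $p_-$. The second cut does not move the first hair, since $e_+\cdot p_-\le0$.

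The linear function $\ell(x)=(e_+-e_-)\cdot x$ increases along one hair and decreases along the other. For large $\mu$, the constant pieces of both hairs extend beyond the range of $\ell$ on $B_{r_0}$. Hence $F=\varphi\circ\ell$ for some continuous $\varphi$. With the last two cuts included in $\rho$, we obtain
$$|\varphi\circ\ell\circ\rho-f|\le3\varepsilon\quad\text{on }B_1 .$$
By (F2), $\varphi\circ\ell\circ\rho$ is a uniform limit of ReLU networks of width $d$. ∎

**Proof of Theorem 3(b).** Take $f$ from Example 1. The operator norm of its Hessian on $B_1$ is bounded independently of $d$. By rotational symmetry in $(y_2,\dots,y_{d-1})$, the minimum of $|\nabla f|$ is at least its positive value for $d=3$. So Assumption $\kappa_0$ holds with an absolute constant. The error bound follows from Example 1 and Lemma 1. ∎
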